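\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Simulating Structural Plasticity with Barnes--Hut\\ less Local than Expected in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adapted Barnes--Hut-algorithm of Rinke et al.\ finds the target of a new synapse by descending into a distributed octree and downloading remote nodes on demand.
Czappa et al.\ (JPDC 2023) showed that all steps of this descent but the first take constant time.
We ask how much of a rank's subtree these steps reach.
Assume a complete octree with $N$ neurons per rank, a fixed acceptance parameter and kernel width, and polynomially many vacant elements per neuron.
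For every $\epsilon>0$, the expected number of distinct nodes that other ranks request is $O(N^{\alpha+\epsilon})$, where $\alpha=\log_8(3+\sqrt{10})\approx0.8745$.
It can be $\Omega(N^{\alpha-\epsilon})$, with a polynomial whose degree depends on $\epsilon$.
Even with at most one vacant element per neuron, it can be $\Omega(N^{0.773})$, whereas the classical algorithm needs $O(N^{2/3})$.
We also find the sharp threshold for how central the centroids must be to restore the exponent $2/3$.
\end{abstract}

\maketitle

\section*{Introduction}
Rinke et al.~\cite{Rinke} made the Model of Structural Plasticity~\cite{Butz} scalable by adapting the Barnes--Hut-algorithm~\cite{BH}.
A neuron picks a node of an octree at random and repeats the algorithm inside that node until it has found a partner.
Czappa, Geiß, and Wolf~\cite{CGW} showed that every repetition involves only a constant number of nodes, so the repetitions do not raise the runtime complexity.

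In this paper, we ask whether they raise the amount of remote data.
In a classical tree code with $N$ evenly spread bodies per rank, other ranks need $O(N^{2/3})$ nodes of a rank's subtree.
This surface law underlies the locally essential trees of Warren and Salmon~\cite{WS}, and related bounds hold for adaptive trees and the fast multipole method~\cite{Teng,YTK}.
Later work on structural plasticity replaced the search by a multipole method~\cite{NCW} or moved it to the rank that owns the data~\cite{CKW}.
For the repeated descent itself, we know of no upper bound other than the trivial $O(N)$.
We show that its worst-case exponent is $\log_8(3+\sqrt{10})$, for complete octrees, fixed parameters, and polynomially bounded numbers of vacant elements.

We fix the setting and state the results in \textbf{Adapted Barnes--Hut-Algorithm}.
In \textbf{A Sharp Branching Bound}, we count the paths that are open to a very distant neuron.
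This count yields the upper bounds in \textbf{Downloads in the Parallel Case}, and the lower bounds follow in \textbf{Inputs That Attain the Bound}.

\section*{Adapted Barnes--Hut-Algorithm}
The simulation space is a cube of $n$ unit cells, where $n$ is a power of $8$.
Each cell contains one neuron at an arbitrary position, so the octree is complete.
The \emph{weight} of a neuron is its number of vacant dendritic elements, an integer between $0$ and $W$.
A node $v$ has a side length $s_v$, a total weight $w_v$, and a weighted centroid $x_v$.
We identify a node with its cell and ignore \emph{empty} nodes, which have weight zero.

For a neuron at position $q$, the node $v$ satisfies the Acceptance Criterion (AC) if $s_v/\|q-x_v\|<\theta$.
Its \emph{attraction} is $w_v\exp(-\|q-x_v\|^2/\sigma^2)$.
Algorithm~\ref{alg} shows the search of~\cite{Rinke,CGW}.
In one update step, every neuron searches at most once, and the searches are independent.
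Whether a neuron removes itself from its own list makes no difference below.

\begin{algorithm}
\caption{The search for one partner. To unpack a node is to read its children.}
\label{alg}
\begin{algorithmic}[1]
\State $v\gets$ root of the octree
\While{$v$ is not a leaf}
\State Unpack $v$ and let the list consist of its children
\While{a listed inner node fails the AC}
\State Unpack it and replace it by its children
\EndWhile
\State Pick a new $v$ from the list with probability proportional to attraction
\EndWhile
\end{algorithmic}
\end{algorithm}

There are $p\ge8$ ranks, where $p$ is a power of $8$.
Each owns the subtree of a node with side $\ell\ge2$ and thus $N=n/p=\ell^3$ neurons.
Fix such a node $D$.
Let $X$ be the number of distinct nodes in its subtree that searches from outside $D$ unpack in one update step.
These are the nodes whose children have to be downloaded.

Czappa et al.\ distinguish arbitrary centroids from centroids near the centers of their cells.
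To quantify this, we call an input \emph{$\zeta$-central} if, for every non-empty inner node $v$ in the subtree of $D$, the centroid differs from the center by at most $\zeta s_v$ in each coordinate.
We set
\[
\lambda=3+\sqrt{10},\qquad \alpha=\log_8\lambda,\qquad r=1+\sigma\sqrt{\ln(NW)}.
\]

\medskip\noindent\textbf{Theorem.}
\emph{Fix $\theta,\sigma,\epsilon>0$. In the setting above, the following holds as $N\to\infty$, with constants independent of $p$.}
\begin{enumerate}
\item[(a)] \emph{Every input has $\E X=O(r\cdot N^{\alpha+\epsilon})$.}
\item[(b)] \emph{Some inputs with $W\le N^{C(\epsilon)}$ have $\E X=\Omega(N^{\alpha-\epsilon})$.}
\item[(c)] \emph{Some inputs with $W=1$ have $\E X=\Omega(N^{\log_8 5})$.}
\item[(d)] \emph{For fixed $\zeta<1/6$, every $\zeta$-central input has $\E X=O(r\cdot N^{2/3}\log N)$.}
\item[(e)] \emph{For fixed $\zeta>1/6$, some $\zeta$-central inputs with $W\le N^{C(\epsilon)}$ have $\E X=\Omega(N^{\log_8(3+\sqrt3)-\epsilon})$.}
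\end{enumerate}
\emph{The searches of a single rank suffice for (b), (c), and (e).}
\medskip

The exponents in (c) and (e) are about $0.774$ and $0.747$.
We also show that the bounds in (b) and (c) apply to the number of bits received by the searching rank, in any implementation that tells it its partners with the same distribution.

\section*{A Sharp Branching Bound}
A very distant neuron that looks in direction $u$ effectively compares centroids by $u\cdot x$.
For $\gamma\ge0$, we call a non-empty child $j$ of $v$ a \emph{$\gamma$-winner} if
\[
u\cdot x_j\le u\cdot x_{j'}+\gamma s_v\qquad\text{for all non-empty children $j'$ of $v$.}
\]
A \emph{winner} is a $0$-winner.
We count the descendants, $k$ levels below a node, that can be reached through winners for a fixed $u$.

The centroids of the winners of a node lie in a plane.
If this were the same plane throughout, the count would be $O(4^k)$; see~\cite{BF} for how many grid cells a plane can cut.
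However, a losing child pulls the centroid of its parent backward, so the plane can jump forward when the parent is unpacked.
We bound the gain with a potential function.
The argument uses only that each centroid lies in its closed cell and in the convex hull of the centroids of its children.

\paragraph{Depths}
After reflecting and permuting the axes, we have $u=(a,b,c)$ with $a\ge b\ge c\ge0$ and $a>0$.
Set $U=a+b+c$.
The \emph{depth} of a point in a node is the value of $u\cdot x$ after the node has been rescaled to $[0,1]^3$.
The depth of a node is that of its centroid and lies in $[0,U]$.

Consider a node of depth $t$ whose children $e\in\{0,1\}^3$ have depths $t_e$.
In the parent, the centroid of $e$ has depth $(t_e+u\cdot e)/2$.
Let $z$ be the minimum of $t_e+u\cdot e$ over the non-empty children.
Then
\begin{equation}
z\le2t,\quad\text{with equality if all non-empty children are winners.}\label{eq:z}
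\end{equation}
A winner $e$ has depth $z-u\cdot e$.
We call these eight numbers the \emph{candidates}:
\[
z,\quad z-c,\quad z-b,\quad z-a,\quad z-b-c,\quad z-a-c,\quad z-a-b,\quad z-U.
\]
Define the interval
\[
S=\Bigl(\frac{a+b}2,\ \frac{a+b}2+c\Bigr]\subseteq(b,U].
\]
If $e\le e'$ coordinatewise and $e\ne e'$, the two candidates differ by at least $c$ and cannot both lie in $S$.
As in Erdős's argument for the Littlewood--Offord problem~\cite{Erdos}, the children with candidates in $S$ therefore form an antichain.
So at most three candidates lie in $S$.
If there are three, they are $z-a,z-b,z-c$ or $z-b-c,z-a-c,z-a-b$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c}
$t\in$ & $(0,c]$ & $(c,\min(b,2c)]$ & $(2c,b]$ & $S$ & $(b,U]\setminus S$\\\hline
$b\le2c$ & $1$ & $2$ & -- & $\sqrt{10}$ & $3$\\\hline
$b>2c$ & $1/3$ & $1.7$ & $2.8$ & $\sqrt{10}$ & $3$
\end{tabular}
\caption{The potential $f(t)$. It is zero outside $(0,U]$ and non-decreasing on $(-\infty,b]$.}
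\label{tab:f}
\end{table}

\paragraph{The potential}
Table~\ref{tab:f} defines a function $f$.
Let $F$ be the sum of $f(t_e)$ over the winners.
We have to establish
\begin{equation}
F\le\lambda\cdot f(t).\label{eq:pot}
\end{equation}
If $t=0$, no candidate is positive, so $F=0$.

Next, let $0<t\le b$.
By~\eqref{eq:z}, the last two candidates are not positive, $z-b$ and $z-a$ are at most $t$, and $z-b-c$ and $z-a-c$ are at most $t-c$.
Also, $f(z)+f(z-c)\le3+\sqrt{10}=\lambda$.
There are four cases.
\begin{itemize}
\item If $t\le c$ and $b\le2c$, then $z-c\le c$, so $F\le\sqrt{10}+1+2=\lambda$.
\item If $t\le c$ and $b>2c$, then $z\le2c<b$. Only the first two candidates contribute, so $F\le1.7+1/3<\lambda/3$.
\item If $c<t\le\min(b,2c)$, then $F\le\lambda+2f(t)+2f(c)$. This is $\lambda+6<2\lambda$ for $b\le2c$, and $\lambda+3.4+2/3<1.7\lambda$ otherwise.
\item Let $2c<t\le b$. If neither $z$ nor $z-c$ lies in $S$, then $F\le6+4\cdot2.8<2.8\lambda$. Otherwise $z-c\le a+c$, so $z-a-c\le c$ and $F\le\lambda+3\cdot2.8+1/3<2.8\lambda$.
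\end{itemize}

Finally, let $t>b$, so that $\lambda f(t)\ge3\lambda=9+3\sqrt{10}$.
\begin{itemize}
\item Let $z\le U$. The last candidate contributes nothing. The candidates $z-a-b\le c$ and $z-a-c\le b$ together contribute at most $f(c)+f(b)<\sqrt{10}$. If at most two of the other five lie in $S$, then $F\le\sqrt{10}+2\sqrt{10}+9=3\lambda$. If three do, they are $z-a,z-b,z-c$. As before, this gives $z-a-c\le c$, so $F\le2+3\sqrt{10}+6<3\lambda$.
\item Let $z>U$. The child $(0,0,0)$ is empty by the definition of $z$. With at most six winners, $F\le3\sqrt{10}+9=3\lambda$. With seven winners, we have $z-c\le U$, and~\eqref{eq:z} gives $t=z/2\in S$. Since $z-U\le c$, we get $F\le3\sqrt{10}+9+1=\lambda\sqrt{10}=\lambda f(t)$.
\end{itemize}
This proves~\eqref{eq:pot}.

\paragraph{Counting}
On $(0,U]$, we have $1/3\le f\le\sqrt{10}$.
By~\eqref{eq:pot}, at most $10\lambda^k$ reachable nodes on level $k$ have positive depth.
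A node of depth zero has $z=0$, so its winners satisfy $u\cdot e=0$, and there are at most four of them.
The number $Z_k$ of reachable nodes of depth zero thus obeys $Z_{k+1}\le4Z_k+80\lambda^k$.
Since $\lambda>6$, induction gives $Z_k\le40\lambda^k$.
In total, at most $50\lambda^k$ nodes on level $k$ are reachable through winners.

For each fixed $k$, there is a $\gamma>0$ such that the same bound holds for $\gamma$-winners, for all trees and all unit vectors $u$.
Otherwise, take counterexamples with $\gamma\to0$, cut them off after $k$ levels, and rescale them to the unit cube.
Along a subsequence, the sets of non-empty nodes and of $\gamma$-winners are constant, and $u$ and all centroids converge.
The limit retains the two properties of centroids that we used, and the $\gamma$-winners become winners.
This contradicts the count above.

Let $\beta=3(\alpha+\epsilon)$, and choose $k$ with $50\lambda^k\le2^{\beta k}$.
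We apply the bound to consecutive blocks of $k$ levels and obtain a $\gamma=\gamma(\epsilon)>0$ such that, for every node and every unit vector $u$,
\begin{equation}
\text{$O(2^{\beta i})$ nodes $i$ levels below are reachable through $\gamma$-winners.}\label{eq:branch}
\end{equation}

\paragraph{Central centroids}
Now let the input be $\zeta$-central with $\zeta<1/6$, and consider a node in $D$ with side $s\ge4$.
Group its children into four pairs that differ only in the first coordinate.
For a unit vector $u$, we have $a\ge U/3$ and $U\ge1$.
The values $u\cdot x_j$ of two non-empty children in a pair therefore differ by at least
\[
(s/2)\cdot(a-2\zeta U)\ge(1/6-\zeta)\cdot s.
\]
For $0<\gamma<1/6-\zeta$, each pair contains at most one $\gamma$-winner.
So in this case,~\eqref{eq:branch} holds with $\beta=2$ for the inner nodes in $D$.

\section*{Downloads in the Parallel Case}
Actual neurons are at a finite distance and pick at random.
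We now show that they still follow $\gamma$-winners, except near the boundary of $D$ and near the leaves.

\paragraph{Unlikely picks}
Set $\Lambda=\sigma^2\ln(WN^4)$.
For a neuron $q$ outside $D$, set $\Lambda_q=\Lambda+\sigma^2\dist(q,D)/\ell$.
We call its pick of a node $v\subseteq D$ \emph{unlikely} if the list contains a node $v'\subseteq D$ with
\[
\|q-x_v\|^2>\|q-x_{v'}\|^2+\Lambda_q.
\]
The listed nodes in $D$ are disjoint, so their total weight is at most $NW$, and the nearest one has weight at least $1$.
A given list thus produces an unlikely pick with probability at most
\[
NW\cdot e^{-\Lambda_q/\sigma^2}=N^{-3}\cdot e^{-\dist(q,D)/\ell}.
\]
Once a list contains a node in $D$, the picked node lies in $D$ or is disjoint from it.
Hence a search has at most $1+\log_2\ell\le N$ such lists.
With one neuron per unit cell, $\sum_q e^{-\dist(q,D)/\ell}=O(N)$.
So the probability of any unlikely pick in the update step is $O(1/N)$.
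As $X\le N$, this event contributes $O(1)$ to $\E X$, and we exclude it from now on.

\paragraph{Deep nodes}
Take $\gamma$ from~\eqref{eq:branch}, and fix $A>\max(1/\theta,10/\gamma)$.
A node $v\subseteq D$ is \emph{deep} if its distance from the boundary of $D$ is at least $As_v$, and \emph{shallow} otherwise.
Children of deep nodes are deep.
There are $O((\ell/s)^2)$ shallow nodes of side $s$, and hence also $O((\ell/s)^2)$ maximal deep nodes of side $s$.

A deep node satisfies the AC for every $q$ outside $D$.
It is therefore unpacked only when it is picked, and the next list consists of its children.
In particular, the first application of the Barnes--Hut-algorithm unpacks only shallow nodes of $D$, of which there are $O(N^{2/3})$.
Everything beyond the surface law is due to the repetitions.

Let $\rho=O(r)$ be the smallest power of two that is at least $2+\sqrt\Lambda$.
We may assume $\rho\le\ell$, because otherwise $X\le N\le\rho N^{2/3}$.
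Fix a finite set $\mathcal U$ of unit vectors such that every unit vector is within $1/A$ of one of them.

Suppose that $q$ picks a maximal deep node $v$.
Choose $u\in\mathcal U$ within $1/A$ of the direction from $q$ to $x_v$.
The direction from $q$ to any point of $v$ is then within $(1+2\sqrt3)/A<5/A$ of $u$.
Consider a later pick among the children of a node with side $s\ge\rho$.
Let $x$ be the picked centroid, $x'$ another listed centroid, and $y$ their midpoint.
Then
\[
2(y-q)\cdot(x-x')=\|q-x\|^2-\|q-x'\|^2\le\Lambda_q.
\]
We have $\|y-q\|\ge\max(As,\dist(q,D))$, as well as $\ell\ge As$ and $\sigma^2\le\Lambda\le s^2$.
Therefore,
\[
u\cdot(x-x')\le\frac{\Lambda_q}{2\|y-q\|}+\frac{5\sqrt3\,s}A
\le\frac{\Lambda+\sigma^2}{2As}+\frac{5\sqrt3\,s}A\le\frac{10s}A\le\gamma s.
\]
So the search follows $\gamma$-winners for this one $u$, from $v$ down to side $\rho$.

\paragraph{The total}
The size of $\mathcal U$ is constant.
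By~\eqref{eq:branch}, the number of unpacked nodes of side $s'\ge\rho$ is at most a constant times
\[
\sum_{s'\le s\le\ell}(\ell/s)^2\cdot(s/s')^\beta,
\]
where $s$ runs over powers of two.
This is $O((\ell/s')^\beta)$ for $\beta>2$ and $O((\ell/s')^2\log N)$ for $\beta=2$.
Every smaller unpacked node is one of the $O(\rho^3)$ descendants of an unpacked node of side $\rho$.
We obtain $X=O(\rho^{3-\beta}\ell^\beta)=O(r\cdot N^{\alpha+\epsilon})$ in general and $X=O(r\cdot N^{2/3}\log N)$ in the central case.
This proves (a) and (d).

The set of nodes that we have counted depends only on the subtree of $D$.
Its owner can list it by following the $\gamma$-winners for each $u\in\mathcal U$.
With probability $1-O(1/N)$, this one set and its children serve all searches of all other ranks.
It is the counterpart of a locally essential tree for the adapted algorithm.

\section*{Inputs That Attain the Bound}
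We now measure depths with $u=\one=(1,1,1)$, so they lie in $[0,3]$.
A plane of depth $t$ in a cell has the depths $2t$, $2t-1$, $2t-2$, and $2t-3$ in one, three, three, and one of its children, respectively.
We follow such a plane until it passes far back in a cell and then move it forward.
A weight in the rear child $(1,1,1)$, which we call \emph{ballast}, accounts for the difference.
Afterward, we perturb the centroids so that the searches spread over all branches.

The construction uses constants $K$, $s_0$, $\eta$, and $g$.
They are chosen in this order, with $\eta$ sufficiently small and the others sufficiently large, and $N$ is large compared to all of them.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|l|c|c}
Template & Part & $t_0$ & Depths of kept children & Stop & Ballast $B$\\\hline
I & (b) & $2$ & $2\to3,2,1$;\quad $1\to2,1$ & $3$ & $M/\delta$\\\hline
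II & (c) & $\frac53$ & $\frac53\to\frac73,\frac43$;\ \ $\frac43\to\frac53,\frac23$;\ \ $\frac23\to\frac43$ & $\frac73$ & $\lfloor5M/4\rfloor$\\\hline
III & (e) & $\frac32$ & $\frac32\to2,1$;\quad $1\to2,1$ & $2$ & $2M$
\end{tabular}
\caption{The three templates. The root never keeps its rear child.}
\label{tab:t}
\end{table}

\paragraph{Templates}
A \emph{template} is a tree of cells.
It starts with a plane of depth $t_0$ in its root, keeps all children in which the plane has one of the depths given in Table~\ref{tab:t}, and terminates in the cells with the stop depth.
Let $T(\omega)$ be the sum of $\omega^i$ over all stop cells, where $i$ is the level below the root.
Define $T_t$ in the same way, starting from a non-root cell with depth $t$.
The rules give
\begin{align*}
\text{I:}\quad&T=3\omega+3\omega T_2,\qquad T_2=T+\omega T_1,\qquad T_1=\omega T_2+3\omega T_1,\\
\text{II:}\quad&T=3\omega+3\omega T_{4/3},\qquad T_{4/3}=3\omega T+3\omega^2T_{4/3},\\
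\text{III:}\quad&T=3\omega+3\omega T_1,\qquad T_1=\omega+3\omega T_1.
\end{align*}
For $0\le\omega<1/4$, the series converge to
\[
T_{\rm I}=3\omega+\frac{9\omega^2(1-3\omega)}{(1-2\omega)(1-4\omega)},\quad
T_{\rm II}=\frac{3\omega(1-3\omega^2)}{1-12\omega^2},\quad
T_{\rm III}=3\omega+\frac{3\omega^2}{1-3\omega}.
\]
In particular,
\begin{equation}
T_{\rm I}\bigl(\tfrac1\lambda\bigr)=T_{\rm III}\bigl(\tfrac1{3+\sqrt3}\bigr)=1,\qquad
T_{\rm II}\bigl(\tfrac15\bigr)=\tfrac{66}{65},\qquad
T_{\rm II}\bigl(\tfrac18\bigr)=\tfrac{183}{416}<\tfrac49.\label{eq:T}
\end{equation}
We may assume $\epsilon<1/2$.
Set $\mu=8^{-\epsilon}\lambda$, $\mu=5$, or $\mu=8^{-\epsilon}(3+\sqrt3)$, respectively.
Then the series $T(1/\mu)$ exceeds $1$.
Choose $K\ge3$ such that its terms of degree at most $K$ sum to at least $1$.
We retain only the stop cells up to level $K$ and their ancestors.

Set $\delta=2^{-K-2}$.
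In template~I, we also move the plane to $t_0=2-\delta$ while keeping the same cells, which lowers the depths on level $i$ by $2^i\delta\le1/4$.
In all templates, the depths now lie in $[2/3,3-2\delta]$.

\paragraph{The skeleton}
Let $D=[\ell,2\ell)^3$ and let $g$ be odd.
Let $Q$ be the node $g$ levels below $D$ that contains the point $(4\ell/3)\one$.
Only neurons in $Q$ will have positive weight.
The \emph{searchers} are the $s_Q^3$ neurons in $Q-\ell\one$, which belong to one other rank.

Let $s_0$ be a power of two.
We place a copy of the template in $Q$ and, recursively, in every stop cell of side at least $2^Ks_0$.
The cells of all copies form the \emph{skeleton}.
The remaining stop cells are its \emph{ends}, and their sides lie in $[s_0,2^Ks_0)$.
Placing a copy does not decrease the sum of $\mu^{-i}$ over the current stop cells, where $i$ is the level below $Q$.
This sum is therefore at least $1$.
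Every end has level $\log_2\ell-O(1)$, so the number of ends is
\begin{equation}
R=\Omega(\mu^{\log_2\ell})=\Omega(N^{\log_8\mu}).\label{eq:R}
\end{equation}

\paragraph{Weights and nominal centroids}
An end has weight $2$ in templates I and~II, and weight $N^3$ in template~III.
If the skeleton children of the root of a copy have total weight $M$, its rear child receives the ballast weight $B\ge M$ from Table~\ref{tab:t}.
There is no other weight.
Weights grow by at most a constant factor per level, so they are integers bounded by $N^{C(\epsilon)}$.

The \emph{nominal centroid} of a skeleton cell is the point where the plane meets its diagonal in direction $\one$.
For the root of a copy, we use the plane of the enclosing copy, in which it is a stop cell.
For $Q$, we use the depth $2t_0-1$ of a stop cell on level one.
If a root has nominal depth $t$, the nominal centroid of its ballast is the point on the root's diagonal with depth
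\[
t_B=t+(t-t_0)\cdot M/B.
\]
In template~I, we have $11/4\le t\le3-2\delta$ and $t_B<t+\delta$.
In template~II, a copy has at least $30$ stop cells, so $B\ge1.2M$ and $7/3<t_B\le26/9$.
In template~III, $t_B=9/4$, which is the center of the rear child.
In all cases, $9/4\le t_B\le3-\delta$, so the point lies inside the rear child, with a fixed relative margin.

These points are consistent.
The nominal centroids of the skeleton children of a cell lie in one plane, and so does their weighted average.
The average also lies on the diagonal, because the construction inside each skeleton cell is invariant under permutations of the axes.
For a root, we additionally have $(Mt_0+Bt_B)/(M+B)=t$.
So every nominal centroid above the ends is the weighted average of those of its children.

\paragraph{Dominated children}
For a searcher $q$ and $y\in Q$, we have $y-q=\ell\one+\xi$ with $\|\xi\|_\infty\le2^{-g}\ell$.
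Choose $g\ge3$ with $2^{-g}<\min(\theta,\eta/12)$.
Then $\|y-q\|\ge\ell$, and all nodes in $Q$ satisfy the AC.
Since there is no weight outside $Q$, every searcher picks $Q$ and then descends one level per pick.

Let $x,x'$ be centroids of children of a node in $Q$ with side $s$, and suppose that $\one\cdot(x-x')\ge\eta s/2$.
With $y$ as their midpoint,
\[
\|q-x\|^2-\|q-x'\|^2=2(y-q)\cdot(x-x')\ge\eta\ell s-6\cdot2^{-g}\ell s\ge\eta\ell/2.
\]
The weights are polynomial in $\ell$, and $\sigma$ is fixed.
For large $N$, the child at $x$ therefore has at most $N^{-2}$ times the attraction of the child at $x'$, for every searcher.
We call it \emph{dominated}.

\paragraph{Spreading the searches}
We fix the actual centroids from the top down.
Let $\Delta_v$ be the displacement of $x_v$ from the nominal centroid, and start with $\Delta_Q=0$.
Suppose that $\Delta_v$ is fixed and that $v$ has skeleton children $1,\dots,d$, where $d\le7$.
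Let $h$ be a point of the simplex $\{h\in\mathbb R^d:h\ge0,\ \sum_jh_j=1\}$, and set $\bar h=\sum_jw_jh_j/\sum_jw_j$.
Define
\[
\Delta_j=\eta s_v(\bar h-h_j)\one+
\begin{cases}
0&\text{if $v$ is the root of a copy,}\\
\Delta_v&\text{otherwise.}
\end{cases}
\]
If $v$ is a root, we displace its ballast by $\Delta_v\cdot w_v/B$.
For every $h$, the children then average to $x_v$.

Within a copy whose root has side $s$, the displacements of the non-root cells are at most $\eta(s+s/2+\dots)=2\eta s$ per coordinate.
Hence $\|\Delta_v\|_\infty\le2^{K+1}\eta s_v$ for every skeleton cell, and a ballast moves at most twice as far as its parent.
For small $\eta$, all these points stay inside their cells with a fixed relative margin.
Since $t_B-t_0\ge1/2$, every ballast is dominated.

Let $\Phi_j(h)$ be the expected number of searchers that pick child $j$, and let $\Phi(h)=\sum_{j=1}^d\Phi_j(h)$.
These are positive continuous functions, and they do not depend on choices further down.
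Let $\pi_j\ge1/N$ be the fraction of the ends in $v$ that lie in $j$.
The closed sets
\[
C_j=\{h:\Phi_j(h)\ge\pi_j\Phi(h)\}
\]
cover the simplex.
If $h_j=0$, then $h_{j'}\ge1/6$ for some $j'$, so $\one\cdot(x_j-x_{j'})=3\eta s_vh_{j'}\ge\eta s_v/2$.
Child $j$ is then dominated, which gives $\Phi_j\le N^{-2}\Phi$ and $h\notin C_j$.

By the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM}, closed sets $C_1,\dots,C_d$ that cover the simplex have a common point if each $C_j$ avoids the face $h_j=0$.
We take such a point as $h$.
This step is analogous to prescribing the masses of the cells of a power diagram~\cite{AHA}.

On each level, the ballast takes at most a fraction $N^{-2}$ of the expected searchers, and the rest is divided in proportion to the numbers of ends.
The ends are disjoint, so $R\le(s_Q/s_0)^3$.
The expected number of searchers that pick a given end is thus at least
\[
(1-N^{-2})^{\log_2\ell}\cdot s_Q^3/R\ge s_0^3/2\ge1.
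\]
By independence, this end is picked and unpacked with probability at least $1-1/e$.
We obtain
\begin{equation}
\E X\ge R/2.\label{eq:low}
\end{equation}

\paragraph{Placing the neurons}
It remains to realize the prescribed weight and centroid of each end and each ballast.
Every unit cell that is not used below receives a neuron of weight zero.

In templates I and~II, an end with centroid $x$ receives four neurons, at $x\pm(1,0,0)$ and $x\pm(0,1,0)$.
They lie in distinct unit cells and, for large $s_0$, inside the end.
The neurons of one pair have weight $1$, and those of the other pair have weight $0$.
In template~I, a ballast is a single neuron.

In template~II, a stop cell or root of side $s$ has weight at most $2(s/s_0)^3$.
This holds for the ends, and it carries over to each root because $M+B\le9M/4$ and $(9/4)\cdot T_{\rm II}(1/8)<1$ by~\eqref{eq:T}.
We can therefore select $B$ points from a cubic grid with unit spacing and $2s/s_0$ points per axis.
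We translate them to the prescribed centroid and give each weight $1$.
They occupy distinct unit cells and, for large $s_0$, lie inside the rear child.
With~\eqref{eq:R} and~\eqref{eq:low}, this proves (b) and (c).

In template~III, we must also keep all centroids central.
A point with relative coordinates $1/3$ or $2/3$ in a cell has such coordinates in every descendant that contains it.
The centroid of $Q$ is $(4\ell/3)\one$, so its ancestors in $D$ are $1/6$-central.
The nominal centroids of the skeleton have depth $1$ or $2$, so their coordinates are also $1/3$ or $2/3$.
We realize an end by a single neuron.
Since the ends have bounded size, the skeleton and all inner nodes within the ends are $\zeta$-central for small $\eta$.

The prescribed centroid of a ballast differs from the center of its cell by a relative amount $\kappa\in\mathbb R^3$, with $\|\kappa\|_\infty\le2^{K+3}\eta$.
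We place a neuron at the center of each of its unit cells.
Over each of its eight octants, we spread the fraction $\prod_{i=1}^3(1/2\pm2\kappa_i)$ of $B$ evenly, with the signs given by the octant.
This yields the prescribed centroid, and all smaller nodes have their centroids at their centers.
Every neuron has weight at least $N^2/2$.
We round the weights up or down while preserving their sum, which moves every centroid by $O(1/N)$.
A common translation of these neurons by $O(1/N)$ restores the prescribed centroid.
This proves (e).

\paragraph{Other implementations}
In templates I and~II, let an independent fair bit for each end decide which pair has weight $1$.
The bits change no position, and no weight or centroid of an end or of any node above it.
The set of picked ends is therefore independent of the bits, while a partner in an end reveals the bit of that end.
The mutual information between the bits and the partners is thus at least the expected number of picked ends, which is at least $R/2$.

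Consider any protocol after which the searching rank knows its partners, with the same joint distribution as in Algorithm~\ref{alg}.
This rank starts without information on the bits, even if it knows all positions.
By the data-processing inequality, the messages it receives have expected length at least $R/2$ in any prefix-free binary encoding.
The same then holds for some fixed choice of the bits.
So the lower bounds in (b) and (c) persist if nodes are compressed or the searches are sent to the owner.

\section*{Conclusion}
The repetitions of the adapted Barnes--Hut-algorithm leave its runtime complexity unchanged~\cite{CGW}, but they break the surface law for remote data.
On a complete octree with fixed $\theta$ and $\sigma$ and polynomially bounded weights, the requested part of a subtree has the worst-case exponent $\log_8(3+\sqrt{10})$.
The exponent $2/3$ is guaranteed if all centroids stay inside the middle third of their cells with a fixed margin, and no wider central region guarantees it.

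Our matching lower bound needs weights that grow polynomially with $N$.
For bounded weights, we have only placed the exponent between $\log_85\approx0.774$ and $0.8745$, and its exact value remains open.
The lower bounds use carefully chosen positions and large regions without vacancies, and their constants are poor.
They rule out a general guarantee of surface-order communication, but they do not predict the traffic of a typical run with a few thousand neurons per rank.

\end{document}
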